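# One layer deep: the largest flat ocean of a wide ReLU network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat ocean is a convex set of parameters on which a network keeps its outputs on a dataset. Every added layer enlarges the set of parameters with given outputs. We ask whether it also enlarges the largest convex part of that set, and show that for wide ReLU networks near Gaussian initialization it does not. Take widths of order $n$, $d$ outputs and $s$ Gaussian inputs with $s/n\to\infty$. The largest exact ocean has dimension $(p_*-sd)_++o(n^2)$, where $p_*$ counts the weights of the largest single layer. The bound allows arbitrary coupling between layers and holds uniformly on a neighborhood of the initialization. We also locate all oceans: up to $o(n^2)$ dimensions, each one edits the incoming weights of some units of one hidden layer and the outgoing weights of the others. The condition on the sample size is sharp.

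## 1 INTRODUCTION

An overparameterized network can move in many directions without changing its predictions on a dataset. With $p$ parameters and $sd$ output constraints, the parameters producing given outputs typically form a manifold of dimension $p-sd$ (Cooper, 2021). This manifold is curved (Liu et al., 2022), so its dimension does not say how many straight edits can be freely combined.

Lanzillotta and Hofmann (2026) study its convex subsets, which they call *flat oceans*. They describe the oceans within one layer and give a greedy procedure for combining several layers. The maximum dimension then lies between the output of this procedure and the dimension of the Jacobian kernel. They leave the maximum open for deep nonlinear networks, both for independent and for coupled layer edits. In an overparameterized network, the one-layer lower bound and the kernel upper bound differ by a factor equal to the depth.

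This raises a basic question: *does depth buy any convex freedom?* An upper bound must exclude every subspace of a space of dimension of order $n^2$. This includes subspaces chosen after seeing the data, in which interactions between different pairs of layers cancel.

**Our contributions.** We determine the maximum dimension to leading order for ReLU networks of any fixed depth near Gaussian initialization. Once the sample size is much larger than the width, a single layer attains it (Theorem 4). We introduce *cut spaces* and prove that every ocean nearly lies in one (Theorem 5). Finally, we show that the law can fail at every fixed ratio of sample size to width (Proposition 6).

## 2 SETUP AND DEFINITIONS

### 2.1 Oceans near a random network

**Notation.** Fix $L\ge2$, $d\ge1$ and $C_0\ge1$. The widths $n_0,\dots,n_L$ lie in $[n/C_0,C_0n]$, and $n\to\infty$. The network is
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+\mathbf b_\ell,\qquad h_\ell=S_\ell z_\ell,\qquad f=Vh_L+\mathbf b_{L+1}\in\mathbb R^d,$$
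with gates $S_\ell=\operatorname{diag}\mathbf 1\{z_\ell>0\}$. Write $\theta\in\mathbb R^p$ for the parameters, $F_X(\theta)$ for the outputs on $X=(x_i)_{i=1}^s$, and $J_X$ for their Jacobian. Put $p_*=\max_{\ell\le L}n_\ell n_{\ell-1}$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms and $\Pi_M$ for the orthogonal projector onto $M$.

The inputs are independent $N(0,I_{n_0})$ vectors. Independently of them, the initialization $\theta_0$ has zero biases and independent centered Gaussian weights, of variance $2/n_{\ell-1}$ in $W^0_\ell$ and $1/n$ in $V^0$. We work in
$$\mathcal N_\rho=\{\theta:\ \|W_\ell-W_\ell^0\|<\rho,\ \ |\mathbf b_\ell|<\rho\sqrt n\ \ (\ell\le L),\ \ \|V-V^0\|<\rho\}.$$
This set contains points at Euclidean distance of order $\rho\sqrt n$ from $\theta_0$. A parameter is *regular* if no preactivation vanishes on $X$.

**Definition 1 (Exact flat ocean; Lanzillotta and Hofmann).** An *ocean* through $\theta$ is a convex set that has $\theta$ in its relative interior and on which $F_X$ is constant. Its *direction space* $M$ is spanned by the differences of its points. We allow $M=\{0\}$, and write $k_{\max}(\theta)$ for the largest possible $\dim M$.

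### 2.2 The first two frozen terms

With the gates held fixed, the output change is a polynomial in the parameter edit, called the *frozen response*. Only its terms of degree one and two will be needed.

For a unit vector $c\in\mathbb R^d$, define the backward pass
$$y_L=\sqrt n\,V^\top c,\qquad g_\ell=S_\ell y_\ell,\qquad y_{\ell-1}=W_\ell^\top g_\ell .$$
A hat denotes division by $\sqrt n$. Let $\mathcal E$ be the space of edits $w=(A_1,\dots,A_L)$ of the matrices $W_\ell$. It has codimension $O(n)$. The frozen response of $c^\top f(x)/\sqrt n$ begins with $\langle\varphi,w\rangle+\frac12\langle w,Hw\rangle$, where
$$\varphi=(\hat g_\ell\hat h_{\ell-1}^\top)_{\ell\le L},\qquad
\tfrac12\langle w,Hw\rangle=\sum_{1\le\ell\le m<L}(A_{m+1}^\top\hat g_{m+1})^\top\,T_{m\ell}\,(A_\ell\hat h_{\ell-1}).\tag{1}$$
Here $T_{m\ell}=S_mW_m\cdots S_{\ell+1}W_{\ell+1}S_\ell$ and $T_{\ell\ell}=S_\ell$.

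### 2.3 Proof strategy

On an ocean, both terms in (1) vanish for every sample. We use them in three steps.

1. We show that $s\gg n$ samples force the quadratic term to be small on a fresh input, uniformly over all subspaces.
2. We move the fresh input so as to switch one chosen gate. This isolates the interaction passing through that unit and rules out cancellation. Almost no unit can then have active edits both upstream and downstream.
3. We count the constraints imposed by the linear term on the edits that remain.

**Paper structure.** Section 3 constructs large oceans and Section 4 states that they are essentially the largest. The proofs for Section 4 are in Appendix A.

## 3 CUT OCEANS

Two adjacent layers do not interact if their edits use different units.

**Definition 2 (Cut space).** Choose $1\le\ell<L$ and $P\subseteq\{1,\dots,n_\ell\}$. The *cut space* $E_{\ell,P}\subseteq\mathcal E$ consists of the edits supported on the rows $P$ of $W_\ell$ and the columns $P^c$ of $W_{\ell+1}$.

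Its dimension is $|P|\,n_{\ell-1}+(n_\ell-|P|)\,n_{\ell+1}\le p_*$. Every whole layer is a cut space. With equal widths, all cut spaces have dimension $n^2$.

**Proposition 3 (Cut oceans).** *At a regular $\theta$, the intersection of a cut space $E$ with $\ker J_X$ is the direction space of an ocean. Its dimension is at least $(\dim E-sd)_+$.*

*Proof.* Near $\theta$, the true and frozen responses agree. On $E_{\ell,P}$, the only nonlinear term contains the factor $A_{\ell+1}S_\ell A_\ell=0$. The linear term imposes at most $sd$ equations. ∎

## 4 THE ONE-LAYER LAW

### 4.1 Dimension and location

**Theorem 4 (One-layer law).** *Let $s/n\to\infty$ and $\rho\to0$. For every $\varepsilon>0$, with probability tending to one, all regular $\theta\in\mathcal N_\rho$ satisfy*
$$(p_*-sd)_+\ \le\ k_{\max}(\theta)\ \le\ (p_*-sd)_++\varepsilon n^2 .$$

The lower bound is Proposition 3. The upper bound follows from a description of all oceans.

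**Theorem 5 (Every ocean is close to a cut).** *Under the same assumptions, the following holds with probability tending to one. For every ocean that meets $\mathcal N_\rho$, with direction space $M$, there is a cut space $E$ such that*
$$\|(I-\Pi_E)\Pi_M\|_F^2\le\varepsilon n^2,\qquad \dim M\le(\dim E-sd)_++\varepsilon n^2 .$$

The first quantity is the total squared length that an orthonormal basis of $M$ has outside $E$. Coupling layers therefore gains nothing at leading order.

For equal widths we obtain three regimes, up to errors $o(n^2)$. The first row is Proposition 6(a) below.

| Sample size | Lower bound on $\dim\ker J_X$ | Largest ocean |
|---|---|---|
| $s\ll n$ | $Ln^2$ | $Ln^2$ |
| $n\ll s\ll n^2$ | $Ln^2$ | $n^2$ |
| $sd\sim tn^2$, $t>0$ | $(L-t)_+n^2$ | $(1-t)_+n^2$ |

For $1\le t<L$, a positive fraction of all directions is invisible to first order, while every ocean has a vanishing fraction of the parameter dimension.

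### 4.2 The sample threshold

**Proposition 6 (Sharpness).**

*(a) Every $\theta$ satisfies $k_{\max}(\theta)\ge p-O(sn)$.*

*(b) Let $L\ge3$, let all widths equal $n$, and let $s=\lceil\lambda n\rceil$ for any fixed $\lambda>0$. There is $\kappa>0$ such that $k_{\max}(\theta_0)\ge(1+\kappa)n^2$ with probability tending to one.*

The two parts use the feature-null and selective-unit constructions of Lanzillotta and Hofmann.

### 4.3 Comparison with trained networks

Those authors train a width-128 network on 1,000 images and edit two of its hidden layers and the readout. Each hidden layer alone has 6,512 invariant directions, yet their two greedy constructions reach only 6,719 and 7,999 in total. This experiment lies outside our hypotheses, but it resembles the one-layer law.

After long training on all of MNIST, they find large oceans across several layers even when $sd>p$. In our model no ocean of dimension proportional to $n^2$ meets $\mathcal N_\rho$ in that regime. Such oceans can appear only after the parameters leave this neighborhood.

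## 5 RELATED WORK

**Convex invariant sets.** Lanzillotta and Hofmann (2026) is the closest work. It gives a closed-form layerwise maximum for linear networks with two matrices, and optimization formulas for deeper linear networks and for two gated matrices. Fukumizu et al. (2019) and Şimşek et al. (2021) obtain affine invariant sets by embedding narrower networks. Adilova et al. (2024) observe that interpolating one layer often creates no loss barrier when interpolating the whole network does. Our result is an upper bound over all convex sets, with no assumption on their form.

**Tangent kernels.** Bombari et al. (2022) bound the smallest tangent-kernel eigenvalue of deep smooth networks at nearly minimal overparameterization. Benigni and Paquette (2025) find the two-layer spectrum when $s$ is of order $n^2$. These are first-order results and do not distinguish straight from curved directions. We need a weak estimate of this kind that is uniform over cuts, and prove it as Proposition 12.

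**Techniques.** Lemma 7 uses the sign symmetrization of Hanin and Nica (2020). Bounding a subspace through spectral estimates on its projector is an idea from dimension expanders (Lubotzky and Zelmanov, 2008). Exposing rows one at a time, as in Proposition 12, is standard in random matrix theory.

## 6 CONCLUSION

Near a random initialization, and with many more samples than units per layer, the convex freedom of a deep ReLU network is that of its largest layer. The result is asymptotic and concerns exact oceans, fixed depth and Gaussian inputs. It gives no rate, and does not assert that a particular optimizer stays in $\mathcal N_\rho$. It remains to find how far training must move before the law breaks, and to compute the maximum when $s$ is proportional to $n$.

## A THEORETICAL ANALYSIS

### A.1 Conventions and typical weights

Constants $C$ do not depend on $n$. A matrix is *bounded* if its operator norm is $O(1)$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. The symbol $\circ$ denotes the entrywise product.

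We use the Bernstein, matrix Bernstein and Hanson–Wright inequalities (Vershynin, 2018). We also use two facts about a Lipschitz function $F$ of a standard Gaussian vector: the Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$, and the tail bound $\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/(2\operatorname{Lip}(F)^2)}$.

Until Appendix A.8, everything is evaluated at $\theta_0$ and we drop the superscript. The letters $a,b$ denote hidden units. For $a=(\ell,j)$ and $b=(m,j')$, put
$$u_a=(W_\ell\cdots W_1)^\top e_j,\qquad \gamma_{ba}(x)=e_{j'}^\top W_mS_{m-1}\cdots S_1W_1u_a .$$
The vector $u_a$ does not depend on $x$, and $\gamma_{ba}$ is the derivative of $z_b$ in direction $u_a$.

**Lemma 7 (Typical weights and inputs).** *Almost surely, for large $n$, the matrices $W_\ell$ and $V$ are bounded, and*
$$\|W_\ell\circ W_\ell-(2/n_{\ell-1})\mathbf 1\mathbf 1^\top\|\to0.\tag{2}$$
*Moreover, w.o.p. over $x$, the following hold for all unit vectors $c$, all $\delta,\tau\in(0,1]$ and all units:*

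- *(T1) $|x|\le C\sqrt n$, $\ \sum_ay_a^4\le Cn$, and $\max_a|y_a|\le\log n$.*
- *(T2) $\sum_{a:|z_a|\le\delta}(1+y_a^2)\le C\delta n+n^{2/3}$, and $\#\{a:|z_a|\le\delta,\ |y_a|\le\tau\}\le C\delta\tau n+n^{2/3}$.*
- *(T3) $|\gamma_{ba}-2\cdot\mathbf 1_{a=b}|\le n^{-2/5}$, and $\sum_a\gamma_{ba}^4\le C/n$, where the sum is over $a\ne b$ in layers not above that of $b$.*

*Proof.* By Markov's inequality and Borel–Cantelli, it suffices to prove each bound w.o.p. under the joint law of the weights and $x$. The norm bounds are standard. For (2), truncate the independent entries at $\log^2n/n$ and apply matrix Bernstein.

Fix $x$ with $|x|\asymp\sqrt n$. Let $W'_\ell,V'$ be a copy of the initialization, and let $S'_\ell$ be independent diagonal matrices of fair bits. Starting from $D_0=I$, set
$$W_\ell=D_\ell W'_\ell D_{\ell-1},\qquad V=V'D_L,$$
where the diagonal sign matrix $D_\ell$ is chosen so that $S_\ell(x)=S'_\ell$. This is possible unless a lower layer is entirely inactive. On that exponentially unlikely event, choose the signs uniformly. Since $S'_\ell$ is uniform, $D_\ell$ is uniform and independent of $W'_\ell$ and the lower layers. Hence $(W_\ell,V)$ has the law of the initialization.

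The sign matrices cancel inside all our products. Thus $|y_a|$, $|\gamma_{ba}|$ and $\gamma_{aa}$ can be computed from the independent primed matrices.

Given the lower layers, the coordinates of $z_\ell$ are independent centered Gaussians. Up to signs, $y_\ell$ depends only on primed matrices above layer $\ell$, so its absolute values are independent of $z_\ell$. Given the primed backward vector of the next layer, they too are absolute values of independent centered Gaussians. By induction, all these variances are of order one w.o.p.

For fixed $c,\delta,\tau$, Bernstein's inequality now gives (T2) with $n^{3/5}$ in place of $n^{2/3}$. Gaussian tails and concentration of the $\ell^4$ norm give (T1). A union bound over a grid of mesh $n^{-2}$ in $(c,\delta,\tau)$ makes these bounds uniform.

Fix $b$. Each $\gamma_{ba}$ in the sum in (T3) is, up to sign, the inner product of the primed row of $b$ with a vector independent of that row. These vectors are the columns of a bounded matrix. So $(\gamma_{ba})_a$ is, up to signs, conditionally Gaussian with covariance $O(1/n)$. This gives the $\ell^4$ bound and the entrywise bound. If $a$ lies above $b$, use the row of $a$ for the entrywise bound.

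Finally, $\gamma_{aa}$ is a quadratic form in the primed row of $a=(\ell,j)$. For $\ell=1$ it is the squared norm of that row. For $\ell>1$, Hanson–Wright gives
$$\gamma_{aa}=\frac2{n_{\ell-1}}\sum_{b\text{ active in layer }\ell-1}\gamma_{bb}+O(n^{-1/2}\log n).$$
The number of active units is $n_{\ell-1}/2+O(\sqrt n\log n)$. Induction yields $\gamma_{aa}=2+O(n^{-1/2}\log n)$. ∎

From now on we fix a sequence of weights as in Lemma 7. Probabilities refer to the inputs, and *deterministic* objects may depend on the weights. An input satisfying (T1)–(T3) is *typical*. All statements about sequences also apply to subsequences.

### A.2 A Lipschitz backward pass

Let $\eta=1/\log n$ and $\chi(t)=\min\{1,(1+t/\eta)_+\}$. Let $[\,\cdot\,]$ clip coordinates to $[-\log n,\log n]$. Define
$$\tilde y_L=y_L,\qquad \tilde g_\ell=\chi(z_\ell)\circ[\tilde y_\ell],\qquad \tilde y_{\ell-1}=W_\ell^\top\tilde g_\ell .$$
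These are $O(\log^2n)$-Lipschitz functions of $x$, of norm $O(\sqrt n)$.

At a typical input, (T1) and (T2) give $|\tilde g_\ell-g_\ell|\le|\tilde y_\ell-y_\ell|+C\sqrt{\eta n}$. Backward induction and Cauchy–Schwarz then give
$$|\tilde g_\ell-g_\ell|+|\tilde y_\ell-y_\ell|\le C\sqrt{\eta n},\qquad \sum_b\chi'(z_b)|\tilde y_b|\le Cn.\tag{3}$$

Put $\psi=(\hat h_0,\dots,\hat h_{L-1},\hat g_1,\dots,\hat g_L)$. Define $\tilde\psi$ by replacing $g$ with $\tilde g$ and projecting onto a ball of sufficiently large constant radius. Then $\tilde\psi$ is bounded and $\Lambda/\sqrt n$-Lipschitz, with $\Lambda=C\log^2n$. On typical inputs, $|\tilde\psi-\psi|=o(1)$ uniformly.

### A.3 Switching one gate

Fix a layer $\ell$. Let $a=(\ell,j)$, with $j$ uniform and independent of $x$. Limits of random quantities are in probability over $(x,j)$. For fixed $K\ge1$, put
$$x_t=x+tu_a,\qquad t_0=-z_a(x)/2,\qquad \mathcal G_K=\{|x^\top u_a|\le K,\ |z_a(x)|\le K\}.$$
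Second moments give $\Pr(\mathcal G_K^c)\le C/K^2$.

On $\mathcal G_K$, the Gaussian densities at $x$ and $x_t$ are comparable for $|t|\le K$. Hence every $F\ge0$ satisfies
$$\mathbb E[\mathbf 1_{\mathcal G_K}F(x_t,j)]\le C_K\,\mathbb EF(x,j).\tag{4}$$
In particular, on $\mathcal G_K$ the expected time that $x_t$ spends at atypical inputs decays faster than every power of $n$. Since $\gamma_{ba}$ is always bounded, integrating (T3) shows that on $\mathcal G_K$, outside probability $o(1)$,
$$|z_b(x_t)-z_b(x)-2t\,\mathbf 1_{a=b}|\le n^{-1/3}\qquad\text{for all }b\text{ and }|t|\le K.\tag{5}$$
So gate $a$ switches on at time $t_0+o(1)$, and $|t_0|\le K/2$.

Other gates switch along the way. The next lemma shows that they can be ignored. Call $Y(x)$ a *word* if it is a sum of $O(1)$ products of $O(1)$ factors, each a gate matrix or a bounded deterministic matrix. Write $Y^0(x)$ and $Y^1(x)$ for its values when gate $a$ is overwritten by $0$ and $1$.

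**Lemma 8 (One gate at a time).** *Let $Y$ be a word with $n_\ell$ columns.*

*(i) On $\mathcal G_K$ we have $\sup_{|t|\le K}|(Y(x_t)-Y^{\sigma(t)}(x))e_j|\to0$, where $\sigma(t)$ is gate $a$ at $x_t$.*

*(ii) If $\|Y(x)\|_F^2=o_P(n)$, then $(Y^1(x)-Y^0(x))e_j\to0$.*

*Proof.* (i) By (5), every other gate that changes lies in $N=\{b:|z_b(x)|\le n^{-1/3}\}$. This set does not depend on $j$, and (T2) gives $|N|\le Cn^{2/3}$.

Telescope each product, keeping the factors at $x_t$ on the left. Each resulting term is a bounded matrix, times a diagonal matrix supported on $N$, times a suffix of a product in $Y^{\sigma(t)}(x)$.

Overwriting gate $a$ adds $0$ or $\pm e_je_j^\top$ to $S_\ell(x)$. Expanding shows that the suffix applied to $e_j$ is a bounded linear combination of vectors $Y'(x)e_j$. Here $Y'$ ranges over $O(1)$ products of consecutive factors, none depending on $j$. The supremum is thus at most $C\sum_{Y'}|\mathbf 1_NY'(x)e_j|$, where $\mathbf 1_N$ restricts to the coordinates in $N$. The mean square of each summand over $j$ is at most $C|N|/n_\ell\to0$.

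(ii) The hypothesis gives $Y(x)e_j\to0$. By (4), $Y(x_{\pm K})e_j\to0$ on $\mathcal G_K$. By (5), $\sigma(K)=1$ and $\sigma(-K)=0$. Apply (i) and let $K\to\infty$. ∎

### A.4 Features and gradients avoid no large subspace

**Lemma 9 (Nondegeneracy).** *Let $R\succeq0$ and a linear map $B$ on $\mathcal E$ be bounded and deterministic. Let $c$ be any deterministic sequence of unit vectors.*

*(i) If $\hat h_\ell^\top R\hat h_\ell\to0$, then $\operatorname{tr}R=o(n)$.*

*(ii) If $B\varphi\to0$, then $\|B\|_F^2=o(n^2)$.*

*(iii) If $\hat g_\ell^\top R\hat g_\ell\to0$, then $\operatorname{tr}R=o(n)$.*

*Proof of (i).* For $\ell=0$, the form has mean $\operatorname{tr}R/n$ and variance $O(1/n)$.

For $\ell\ge1$ we have $|Rh_\ell|^2=o_P(n)$. By (4), $v(t)=e_j^\top Rh_\ell(x_t)\to0$ on $\mathcal G_K$ for $t=0,\pm K$. Its derivative is $Y(x_t)_{jj}$ for the word
$$Y=RS_\ell W_\ell\cdots S_1W_1(W_\ell\cdots W_1)^\top .$$
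Lemma 8(i) and (T3) give $v'(t)=Y^0(x)_{jj}+2R_{jj}\sigma(t)+o_P(1)$, uniformly in $t$. Therefore
$$v(K)+v(-K)-2v(0)=2R_{jj}(K-|t_0|)+o_P(1)\ge KR_{jj}+o_P(1).$$
Letting $K\to\infty$ gives $R_{jj}\to0$, so $\operatorname{tr}R=o(n)$.

*Proof of (ii).* Split $B=(B_1,\dots,B_L)$ by layer. We prove $\|B_\ell\|_F^2=o(n^2)$ by induction on $\ell$.

By the induction hypothesis, all but $o(n^2)$ singular values of the lower blocks are $o(1)$. Compose $B$ with the projection that removes the exceptional left singular vectors, then set the lower blocks to zero. This preserves $B\varphi\to0$ and changes $\|B_\ell\|_F^2$ by $o(n^2)$. So assume $B_m=0$ for $m<\ell$.

Define $\mathcal B_m(x)v=B_m(v\hat h_{m-1}^\top)$, and put $R_m=\mathcal B_\ell^\top\mathcal B_m$ and $\omega_j=(R_\ell)_{jj}$. At typical inputs, $R_m$ is bounded and its derivative along $u_a$ has norm $O(n^{-1/2})$. By (3) and the hypothesis, the vector $v=\sum_{m\ge\ell}R_m\tilde g_m$ has $|v|^2=o_P(n)$. Write
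$$v_j=\omega_j\tilde g_a+r_j,\qquad r=(R_\ell-\operatorname{diag}\omega)\tilde g_\ell+\sum_{m>\ell}R_m\tilde g_m .$$
We show that $r_j$ cannot cancel the jump of $\tilde g_a$.

At typical inputs, the chain rule gives, almost everywhere,
$$\partial_{u_a}r_j=O(1)+\sum_{b\ne a}\Theta_{jb}\,\chi'(z_b)[\tilde y_b]\,\gamma_{ba}.$$
The sum runs over layers $\ell,\dots,L$, and $\Theta(x)$ is a bounded matrix that does not depend on the choice of $a$. The term $b=a$ is absent because we removed the diagonal of $R_\ell$.

Fix $\delta\in(0,1/5)$, and let $N_\delta$ be the set of units of layer $\ell$ with $|z_a|\le5\delta$. For each $b$, two applications of Cauchy–Schwarz, with (T2) and (T3), give
$$\sum_{a\in N_\delta\setminus\{b\}}|\Theta_{jb}\gamma_{ba}|\le C\Big(|N_\delta|\sum_{a\in N_\delta\setminus\{b\}}\gamma_{ba}^4\Big)^{1/4}\le C\delta^{1/4}.$$
Sum over $b$ using (3). At atypical inputs the derivative is polynomially bounded in $n$ and $|x|$, so they contribute $o(1)$. We obtain
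$$\mathbb E\big[\mathbf 1\{|z_a|\le5\delta\}\,|\partial_{u_a}r_j|\big]\le C\delta^{1/4}+o(1).\tag{6}$$

On $\mathcal G_K$, draw $t$ uniformly from $[t_0+\delta,t_0+2\delta]$, and put $x^+=x_t$ and $x^-=x_{t-3\delta}$. By (5), we have $z_a(x^+)>0$ and $z_a(x^-)<-\eta$, with $|z_a|\le5\delta$ between the two points. Hence
$$\omega_j(x^+)\,\big|[\tilde y_a(x^+)]\big|\le|v_j(x^+)|+|v_j(x^-)|+|r_j(x^+)-r_j(x^-)|.$$
By (4), the law of $(x^\pm,j)$ on $\mathcal G_K$ is at most $C_K/\delta$ times that of $(x,j)$. We bound the terms as follows.

- Both $v_j(x^\pm)$ tend to zero, and by (3) so does $[\tilde y_a(x^+)]-y_a(x^+)$.
- By (T2), $|y_a(x^+)|>\delta^{1/16}$ outside probability $C_K\delta^{1/16}+o(1)$.
- By (4), (6) and Markov's inequality, $|r_j(x^+)-r_j(x^-)|\le\delta^{1/8}$ outside probability $C_K\delta^{1/8}+o(1)$.

Also $\omega_j(x^+)-\omega_j(x)\to0$. Thus $\omega_j(x)\le2\delta^{1/16}$ outside probability $C/K^2+C_K\delta^{1/16}+o(1)$. Let $n\to\infty$, then $\delta\to0$, then $K\to\infty$. This gives $\omega_j\to0$.

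The average of $\omega_j$ over $j$ is $\hat h_{\ell-1}^\top R'\hat h_{\ell-1}$, where $u^\top R'u=n_\ell^{-1}\sum_j|B_\ell(e_ju^\top)|^2$. Part (i) gives $\|B_\ell\|_F^2=n_\ell\operatorname{tr}R'=o(n^2)$.

*Proof of (iii).* Apply (ii) to $Bw=R^{1/2}A_\ell$, for which $\|B\|_F^2=n_{\ell-1}\operatorname{tr}R$. ∎

### A.5 From the sample to a fresh input

In all statements about $H$, take $c=e_1$. Equation (1) factors as $H=U(\psi)^\top\Omega\,U(\psi)$, where
$$U(\psi)w=\big((A_\ell\hat h_{\ell-1})_{\ell<L},\ (A_{\ell+1}^\top\hat g_{\ell+1})_{\ell<L}\big),\qquad \Omega=\begin{pmatrix}0&T^\top\\T&0\end{pmatrix},$$
and $T=(T_{m\ell})$ is block lower triangular.

The matrix $\Omega$ is bounded and has size $O(n)$. The map $U$ is linear in $\psi$, with $\|U(\psi)\|\le|\psi|$. Each weight occurs at most twice in its definition, so
$$\sum_qU(e_q)^\top U(e_q)\preceq2I.\tag{7}$$
For an orthogonal projector $\Pi$ on $\mathcal E$, define
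$$\Sigma_\Pi=\mathbb E\big[U(\tilde\psi)\Pi U(\tilde\psi)^\top\big],\qquad \mathcal I(\Pi)=\mathbb E\big\|\Sigma_\Pi^{1/2}\,\Omega(x)\,\Sigma_\Pi^{1/2}\big\|_F^2 .$$

**Proposition 10 (Uniform sampling).** *If $s/n\to\infty$ and $s=O(n^2)$, then*
$$\sup_\Pi\Big|\frac1s\sum_i\|\Pi H(x_i)\Pi\|_F^2-\mathcal I(\Pi)\Big|=o_P(n).$$

*Proof.* Let $\Sigma_i=U(\psi(x_i))\Pi U(\psi(x_i))^\top$. We first prove
$$\sup_\Pi\frac1s\sum_i\|\Sigma_i-\Sigma_\Pi\|_F^2=o_P(n).\tag{8}$$
All samples are typical w.o.p. Replacing $\psi$ by $\tilde\psi$ then changes each $\Sigma_i$ by $o(1)$ in operator norm, which is harmless.

Write $\tilde\psi=\mu+\xi$ with $\mathbb E\xi=0$, and put $\Xi=\xi\xi^\top-\mathbb E\xi\xi^\top$. Then
$$U(\tilde\psi)\Pi U(\tilde\psi)^\top-\Sigma_\Pi=\mathcal L_1\xi+\mathcal L_2\Xi$$
for linear maps $\mathcal L_1,\mathcal L_2$ depending on $\Pi$. By (7),
$$\|\mathcal L_1\|_F^2\le8\|U(\mu)\|_F^2\le Cn,\qquad \|\mathcal L_2\|_F^2\le4\|\Pi\|_F^2\le Cn^2 .$$
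Any vectors $v_i$ satisfy $\sum_i|\mathcal Lv_i|^2\le\|\mathcal L\|_F^2\,\|\operatorname{Gram}(v_i)\|$. So (8) follows from two bounds that no longer involve $\Pi$:
$$\|\operatorname{Gram}(\xi_i)\|=o_P(s),\qquad\|\operatorname{Gram}(\Xi_i)\|=o_P(s/n).$$

The Poincaré inequality gives $\|\operatorname{Cov}\xi\|\le\Lambda^2/n$. Hence $\mathbb E\|\operatorname{Gram}(\xi_i)\|_F^2\le Cs+Cs^2\Lambda^2/n$, which proves the first bound.

For any matrix $A$, the same inequality gives
$$\operatorname{Var}(\xi^\top A\xi)\le\frac{\Lambda^2}n\,\mathbb E|(A+A^\top)\xi|^2\le\frac{4\Lambda^4}{n^2}\|A\|_F^2 .$$
So the covariance operator $\mathcal C$ of $\Xi$ has norm at most $4\Lambda^4/n^2$. Its trace is bounded. Moreover $\langle\Xi_1,\Xi_2\rangle=(\xi_1^\top\xi_2)^2+O(\Lambda^2/n)$. Gaussian concentration, conditionally on $\xi_2$, gives $\mathbb E\langle\Xi_1,\Xi_2\rangle^4\le C\Lambda^8/n^4$.

Let $G$ be the off-diagonal part of $\operatorname{Gram}(\Xi_i)$. Sorting closed walks of length four by their number of distinct indices gives
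$$\mathbb E\operatorname{tr}G^4\le s^4\operatorname{tr}\mathcal C^4+2s^3\,\mathbb E\langle\Xi,\mathcal C\Xi\rangle^2+s^2\,\mathbb E\langle\Xi_1,\Xi_2\rangle^4\le C\Big(\frac{s^4\Lambda^{12}}{n^6}+\frac{s^3\Lambda^8}{n^4}\Big).$$
This is $o((s/n)^4)$. The diagonal part is $O(1)$, which is $o(s/n)$ because $s/n\to\infty$. This proves (8).

Now $\|\Pi H(x_i)\Pi\|_F^2=\operatorname{tr}[(\Sigma_i\Omega_i)^2]$, with $\Omega_i=\Omega(x_i)$. Replacing $\Sigma_i$ by $\Sigma_\Pi$ costs at most $C\sqrt n\,\|\Sigma_i-\Sigma_\Pi\|_F$, whose average is $o_P(n)$ uniformly in $\Pi$. Finally,
$$\operatorname{tr}[(\Sigma_\Pi\Omega_i)^2]=\langle\operatorname{vec}\Sigma_\Pi,(\Omega_i\otimes\Omega_i)\operatorname{vec}\Sigma_\Pi\rangle,\qquad\|\Sigma_\Pi\|_F^2\le Cn .$$
By matrix Bernstein, the average of $\Omega_i\otimes\Omega_i$ is within $O_P(\sqrt{\log n/s})$ of its mean in operator norm. ∎

### A.6 Localization to a cut

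**Proposition 11 (Small interaction forces a cut).** *If deterministic projectors $\Pi$ satisfy $\mathcal I(\Pi)=o(n)$, then $\min_E\|(I-\Pi_E)\Pi\|_F^2=o(n^2)$, where $E$ ranges over cut spaces.*

*Proof.* Split $\Sigma_\Pi^{1/2}$ into column blocks $\alpha_1,\dots,\alpha_{L-1},\beta_1,\dots,\beta_{L-1}$, following the components of $U$. These blocks are bounded and deterministic. The hypothesis says that the word
$$Y=Z+Z^\top,\qquad Z=\sum_{\ell\le m}\beta_mT_{m\ell}\alpha_\ell^\top,$$
is *negligible*, meaning that its squared Frobenius norm is $o_P(n)$.

*Step 1: from blocks to weights.* Give each weight the mass $|\Pi e|^2$, where $e$ is its coordinate vector in $\mathcal E$. Then $\|(I-\Pi_E)\Pi\|_F^2$ is the total mass outside $E$. For any sets $P$ of units in layer $\ell$, we claim:

- If $\sum_{j\in P}|\alpha_\ell e_j|^2=o(n)$, the rows $P$ of $W_\ell$ have mass $o(n^2)$.
- If $\sum_{j\in P}|\beta_\ell e_j|^2=o(n)$, the columns $P$ of $W_{\ell+1}$ have mass $o(n^2)$.

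For the first claim, define $u^\top Ru=n^{-1}\sum_{j\in P}|\Pi(e_ju^\top)|^2$, with the edit placed in layer $\ell$. The numbers $|\alpha_\ell e_j|^2$ are diagonal entries of $\Sigma_\Pi$, so the hypothesis gives $\hat h_{\ell-1}^\top R\hat h_{\ell-1}\to0$. The mass equals $n\operatorname{tr}R$, and Lemma 9(i) applies. The second claim follows in the same way from Lemma 9(iii), using the edits $ue_j^\top$ of layer $\ell+1$.

*Step 2: the first active layer.* It suffices to argue along a subsequence on which every $\|\alpha_m\|_F^2/n$ converges. If all limits are zero, Step 1 proves the result with $E=E_{L-1,\varnothing}$.

Otherwise let $\ell$ be the first layer with a positive limit. Delete from $Z$ the terms containing earlier $\alpha_m$; the word $Y$ stays negligible. Define
$$Q_{L-1}=\beta_{L-1},\qquad Q_m=\beta_m+Q_{m+1}S_{m+1}W_{m+1}.\tag{9}$$
Then $Z=Q_\ell S_\ell\alpha_\ell^\top$ plus terms free of $S_\ell$.

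Put $v=\alpha_\ell e_j$ and $q=Q_\ell e_j$. Lemma 8(ii), applied to $Y\alpha_\ell$, gives $(qv^\top+vq^\top)v\to0$. Taking the inner product with $q$ yields
$$|q|^2|v|^2+(q^\top v)^2\to0 .$$
Hence $Q_\ell D$ is negligible, where $D=\operatorname{diag}(|\alpha_\ell e_j|)_j$.

*Step 3: the layers above.* Suppose $\ell+1<L$. Apply Lemma 8(ii) in layer $\ell+1$ to the negligible word $Q_\ell D^2W_{\ell+1}^\top$. By (9),
$$(W_{\ell+1}D^2W_{\ell+1}^\top)_{jj}\;Q_{\ell+1}e_j\to0 .$$
By (2), the scalar factor is $2\|\alpha_\ell\|_F^2/n_\ell+o_P(1)$, which stays away from zero. So $Q_{\ell+1}$ is negligible.

Repeating the argument with $I$ in place of $D$ shows that $Q_m$ is negligible for all $m>\ell$. By (9), so are $\beta_m$ for $m>\ell$, and $\beta_\ell D$.

*Step 4: the cut.* Let $P=\{j:|\beta_\ell e_j|\le|\alpha_\ell e_j|\}$. Then
$$\sum_{j\in P}|\beta_\ell e_j|^2+\sum_{j\notin P}|\alpha_\ell e_j|^2\le\sum_j|\alpha_\ell e_j|\,|\beta_\ell e_j|\le\sqrt{n_\ell}\,\|\beta_\ell D\|_F=o(n).$$
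By Step 1, the following all have mass $o(n^2)$: the layers below $\ell$, the rows $P^c$ of $W_\ell$, the columns $P$ of $W_{\ell+1}$, and the layers above $\ell+1$. These are exactly the weights outside $E_{\ell,P}$. ∎

### A.7 The Jacobian on a cut

Let $\Phi(x)$ have as rows the vectors $\varphi$ for $c=e_1,\dots,e_d$. Let $J$ stack the matrices $\Phi(x_i)$.

**Proposition 12 (Independent constraints).** *Let $s=O(n^2)$. For every $\varepsilon>0$ there is $\tau>0$ such that, with probability tending to one, the restriction of $J$ to every cut space $E$ has at least $\min(sd,\dim E)-C\varepsilon n^2$ singular values $\ge\tau$. Here $C$ does not depend on $\varepsilon$.*

*Proof.* Let $\Pi$ be a deterministic projector of rank at least $\varepsilon n^2$. Replace $\psi$ by $\tilde\psi$ in the entries of the $d\times d$ matrix $\Phi\Pi\Phi^\top$. They become $C\Lambda/\sqrt n$-Lipschitz. By the Poincaré inequality, $\Phi\Pi\Phi^\top$ is therefore within $o_P(1)$ of a deterministic matrix, uniformly in $\Pi$.

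For large $n$, the least eigenvalues of these deterministic matrices exceed some $2\kappa\in(0,1)$. Otherwise there are projectors and unit eigenvectors $c$ with $\Pi\varphi\to0$ along a subsequence, contradicting Lemma 9(ii). Thus
$$q_n:=\sup_\Pi\Pr\big(\Phi\Pi\Phi^\top\not\succeq\kappa I\big)\to0 .$$

Fix $E$, and reveal the first $s'=\min\{s,\lfloor(\dim E-\varepsilon n^2)_+/d\rfloor\}$ samples in order. Let $\Pi_i$ project onto $E\cap\bigcap_{i'<i}\ker\Phi(x_{i'})$. Its rank is at least $\varepsilon n^2$. Call $i$ *good* if $\Phi(x_i)\Pi_i\Phi(x_i)^\top\succeq\kappa I$.

The probability of at least $\varepsilon n^2$ bad indices is at most $2^{s'}q_n^{\varepsilon n^2}\le e^{-n^2}$ for large $n$. There are only $2^{O(n)}$ cuts, so a union bound covers all of them. We may also assume that all samples are typical.

Let $G$ be the Gram matrix of the good rows restricted to $E$. Its size $r$ is $O(n^2)$ and at least $\min(sd,\dim E)-C\varepsilon n^2$. Block Gram–Schmidt gives $\det G\ge\kappa^r$, since omitting bad rows only increases the Schur complements. Also $\operatorname{tr}G\le Cr$.

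Suppose $m$ eigenvalues are below $\tau^2$. Bounding every other eigenvalue $\lambda$ by $e^\lambda$ gives $\kappa^r\le\tau^{2m}e^{Cr}$. Hence $m\le\varepsilon n^2$ when $\tau$ is small enough. Restoring the omitted rows cannot decrease singular values. ∎

### A.8 Proof of Theorems 4 and 5

An ocean remains an ocean when samples are removed. We may thus replace $s$ by $\min(s,\lceil p_*/d\rceil)$, which changes none of the claimed bounds. All samples are then typical w.o.p.

**From an ocean to equations.** An ocean meeting the open set $\mathcal N_\rho$ meets it in a set of positive measure in its affine hull. There are finitely many gate patterns on $X$, so one pattern occurs on a subset of positive measure. Choose $\theta$ in that subset. The polynomial obtained by fixing these gates is constant on the subset, hence on all of $\theta+M$.

Let $\Pi$ project onto $M_0=M\cap\mathcal E$, which has codimension $O(n)$ in $M$. Marking quantities evaluated at $\theta$ by a superscript, we get
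$$\Phi^\theta(x_i)\Pi=0,\qquad \Pi H^\theta(x_i)\Pi=0\qquad(i\le s).\tag{10}$$

**Back to the initialization.** At a typical input, $|z_\ell^\theta-z_\ell|\le C\rho\sqrt n$. A gate can change only if $|z_b|\le\sqrt\rho$ or $|z_b^\theta-z_b|\ge\sqrt\rho$. By (T2), only $o(n)$ gates change. By (T1) and Cauchy–Schwarz, the sum of $y_b^2$ over these gates is $o(n)$.

Backward induction gives $|\psi^\theta-\psi|=o(1)$, and telescoping gives $\|\Omega^\theta-\Omega\|_F^2=o(n)$. Hence $\|\Phi^\theta-\Phi\|_F=o(1)$ and $\|H^\theta-H\|_F^2=o(n)$, uniformly in $\theta$. From (10),
$$\|J\Pi\|_F^2=o(n^2),\qquad \frac1s\sum_i\|\Pi H(x_i)\Pi\|_F^2=o(n).$$

**Location.** Proposition 10 gives $\mathcal I(\Pi)=o_P(n)$, uniformly over oceans. Proposition 11 holds for every sequence of projectors, so its conclusion is uniform as well. Each ocean therefore has a cut space $E$ with $\|(I-\Pi_E)\Pi\|_F^2=o_P(n^2)$, uniformly. Passing from $M_0$ to $M$ adds $O(n)$. This proves the first bound of Theorem 5.

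**Dimension.** We have $\|J\|_F\le Cn$, and $J$ has $O(n^2)$ rows. The nuclear norm thus satisfies
$$\|J\Pi_E\Pi\|_*\le Cn\|J\Pi\|_F+\|J\|_F\,\|(I-\Pi_E)\Pi\|_F=o_P(n^2).$$
Take $\tau$ from Proposition 12. Remove the right singular vectors of $J\Pi_E\Pi$ with singular value above $\tau/3$, and those of $(I-\Pi_E)\Pi$ with singular value above $1/2$. This leaves a subspace $M_1\subseteq M_0$ of codimension $o_P(n^2)$, whose nonzero vectors satisfy
$$|\Pi_Ew|\ge|w|/2,\qquad |J\Pi_Ew|\le\tau|w|/3<\tau|\Pi_Ew| .$$
So $\Pi_EM_1$ has dimension $\dim M_1$. It meets trivially the span of the right singular vectors of $J|_E$ with singular values at least $\tau$. Proposition 12 gives
$$\dim M\le\dim E-\min(sd,\dim E)+C\varepsilon n^2+o_P(n^2).$$
Since $\varepsilon$ is arbitrary, Theorem 5 holds for almost every sequence of weights, and hence unconditionally. Theorem 4 follows from $\dim E\le p_*$ and Proposition 3. ∎

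### A.9 Proof of Proposition 6

(a) Edits with $A_\ell h_{\ell-1}(x_i)=0$ for all $\ell$ and $i$ preserve every preactivation. They form a space of dimension at least $\sum_\ell n_\ell(n_{\ell-1}-s)=p-O(sn)$.

(b) Let $\mu=\mathbb E_xh_1$, so that $|\mu|^2=\|W_1\|_F^2/(2\pi)\sim n/\pi$. Given $W_1$, the means $\mathbb E_xz_{2,j}=(W_2\mu)_j$ are independent centered Gaussians of variance $2/\pi+o(1)$. The Poincaré inequality gives $\operatorname{Var}_xz_{2,j}\le C$.

With probability tending to one, at least $4\kappa n$ units of layer 2 have mean below $-\sqrt{4C\lambda}$, for some $\kappa=\kappa(\lambda)>0$. By Chebyshev's inequality, each of them is active with probability at most $1/(4\lambda)$. By Bernstein's inequality, w.o.p. each is active on at most $n/2$ samples.

Edit the row of each such unit orthogonally to $h_1(x_i)$ for all of its active samples. These edits span at least $2\kappa n^2$ dimensions. The point $\theta_0$ is regular w.o.p., so small edits of this kind leave $h_2$ unchanged on $X$.

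Since $L\ge3$, we can add any small edit of $W_L$ that lies in $\ker J_X$. The resulting ocean has dimension at least $2\kappa n^2+n^2-sd\ge(1+\kappa)n^2$ for large $n$. ∎
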